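# Explicit and Sharp Error Bounds for Pseudo-Valid Cutting Planes in Two-Stage Mixed-Integer Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-valid cutting planes are affine in the first-stage decisions and have to be valid only on a grid. For cuts that are tight on the grid and right-hand sides with a density, Romeijnders and van der Laan (2020) bounded the resulting error by an unspecified constant times a sum of total variations. We make this bound explicit and extend it to cuts that are not tight and, when the tender variables lie on a lattice, to discrete distributions. We assume complete and dual feasible recourse, an integer recourse matrix, and finite first moments. Let $S$ be the sum of the coordinatewise variations of the distribution, each weighted by an explicit cost of the corresponding row. The approximation overestimates the expected recourse cost by at most $S/8$. It underestimates it by at most $5S/8$ plus twice the largest error on the grid. For tight cuts and independent components, $5/8$ improves to $3/8+o(1)$ as the variations vanish. None of the three fractions can be lowered in the respective statements. Finally, every model in this class admits tight cuts on a sufficiently coarse grid.

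**Keywords:** stochastic programming • mixed-integer recourse • cutting planes • convex approximations • error bounds

## 1. Introduction

Staffing, production, and capacity plans are often fixed before demand is known and corrected afterward by indivisible actions. The resulting mixed-integer stochastic programs (MISPs) generally have nonconvex objectives. This paper studies how much accuracy is lost when the expected correction cost $Q$ is replaced by a convex function $\hat Q$ built from cutting planes.

Exact methods for MISPs include the integer L-shaped method (Laporte and Louveaux 1993), dual decomposition (Carøe and Schultz 1999), and parametric Gomory cuts (Gade et al. 2014). Convex approximations give up exactness in return for tractability. Explicit error bounds are known for simple and totally unimodular integer recourse (Klein Haneveld et al. 2006; Romeijnders et al. 2015, 2016b). For general models, Romeijnders et al. (2016a) and van der Laan and Romeijnders (2021) prove bounds with unspecified constants. Van Beesten and Romeijnders (2022) make the dependence on the cost vector explicit, but not the dependence on the recourse matrix. Kryeziu (2026) derives sharp variation inequalities on boxes, stated in terms of the residual of the approximation, which must then be evaluated separately. All these bounds require a density. For simple integer recourse, van Beesten et al. (2022) give one that does not.

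The closest earlier work is Romeijnders and van der Laan (2020). They add cuts to the second stage that are affine in the tender variables and valid whenever these lie on a grid. Suppose that the cuts are tight on the grid and that the right-hand side $\omega$ has conditional densities $f_i(\cdot\mid\omega_{-i})$ of bounded variation. Their Theorem 2 states that

$$
\|Q-\hat Q\|_\infty\le C\sum_{i=1}^m \mathbb E\big[|\Delta|f_i(\cdot\mid\omega_{-i})\big] \tag{1}
$$

for some constant $C$, where $|\Delta|$ denotes total variation. The constant arises from a sum over bases of the LP-relaxation and is not specified. For cuts that are not tight, their guarantee is one-sided. They exhibit tight cuts only for special models, and they leave discrete distributions as a research question.

Our approach does not use bases or asymptotic periodicity. We regard $\hat Q$ as a convex interpolant of $Q$ on the grid. Random rounding to the grid splits the error into $m$ one-dimensional terms, and subadditivity of the value function bounds each term. This leads to the following contributions, all under Assumption 1 below.

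- We prove (1) with $C=\frac58\max_i\kappa_i$, and in fact with a separate weight $\kappa_i$ for each row. Here $\kappa_i=\int_{-\beta_i}^{\beta_i}v(te_i)\,dt$, where $v$ is the second-stage value function and $\beta_i$ is the grid spacing.
- We obtain a two-sided bound for cuts that are not tight, in terms of their error on the grid. The same theorem covers discrete distributions when the tender variables lie on a lattice. Some restriction on the tender variables is necessary in that case.
- We show that the fractions $1/8$ and $5/8$ in this theorem are optimal. For tight cuts and independent components, we show that $3/8$ is the exact worst-case constant as the variations vanish.
- We construct tight pseudo-valid cuts for every model, on a possibly very coarse grid.

Section 2 introduces the model and the quantities in the bounds, and Section 3 illustrates them for simple integer recourse. Section 4 contains the error bounds. Section 5 gives tight cuts for general models, the worst-case examples, and an application to nurse scheduling. Section 6 discusses limitations.

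## 2. Problem Definition and Approach

### 2.1. The Two-Stage Model

Consider

$$
\eta^*:=\inf_{x\in X}\{c^\top x+Q(Tx)\},\qquad Q(z):=\mathbb E[v(\omega-z)], \tag{2}
$$

where

$$
v(s):=\min\{q^\top y: Wy=s,\ y\in Y\},\qquad Y:=\mathbb Z_+^{p}\times\mathbb R_+^{n-p}.
$$

The components of $z=Tx\in\mathbb R^m$ are the *tender variables*. The random vector $\omega$ has distribution $P$ and support $\Omega$.

**Assumption 1.** The following conditions hold.

- The matrix $W$ is integer, and $\{Wy:y\in Y\}=\mathbb R^m$.
- The set $\Lambda:=\{\lambda:W^\top\lambda\le q\}$ is nonempty.
- $\mathbb E\|\omega\|_1<\infty$.

These are the conditions used in the proof of (1), and they are in force throughout. They imply that $W$ has rank $m$, that $\Lambda$ is a polytope, and that the LP-relaxation has value $v_{LP}(s)=\max_{\lambda\in\Lambda}\lambda^\top s$. We use the standard facts that the minimum defining $v$ is attained, that $v$ is lower semicontinuous, and that $v-v_{LP}$ is nonnegative and bounded (Blair and Jeroslow 1977, Cook et al. 1986, Schultz 1995). In particular, $Q$ is finite.

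### 2.2. Pseudo-Valid Cutting Planes

For $\alpha,\beta\in\mathbb R^m$ with all $\beta_i>0$, define the grid $\mathcal G:=\prod_{i=1}^m(\alpha_i+\beta_i\mathbb Z)$.

**Definition 1** (Romeijnders and van der Laan 2020). Given cuts with measurable coefficients, let

$$
\hat v(\omega,z):=\min\{q^\top y: Wy=\omega-z,\ \hat W(\omega)y\ge \hat h(\omega)-\hat T(\omega)z,\ y\in\mathbb R^n_+\}
$$

and $\hat Q(z):=\mathbb E[\hat v(\omega,z)]$. The cuts are *pseudo-valid* on $\mathcal G$ if, for all $\omega\in\Omega$ and $z\in\mathcal G$, they are satisfied by every $y\in Y$ with $Wy=\omega-z$. They are *tight* if moreover $\hat v(\omega,z)=v(\omega-z)$ for these $\omega$ and $z$.

For pseudo-valid cuts, $\hat Q$ is convex, is at least $\mathbb E[v_{LP}(\omega-\cdot)]$, and satisfies $\hat Q\le Q$ on $\mathcal G$. Hence it is finite everywhere. The *grid error*

$$
\varepsilon:=\sup_{z\in\mathcal G}\{Q(z)-\hat Q(z)\}
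$$

is finite and nonnegative, and it is zero for tight cuts.

### 2.3. Row Costs and Variations

To treat continuous and discrete models together, fix for every row a set $G_i$. It is either $\mathbb R$ or $\delta_i\mathbb Z$, where $\beta_i/\delta_i$ is a positive integer. We bound the error on

$$
\mathcal Z:=\alpha+G_1\times\dots\times G_m .
$$

The choice $G_i=\mathbb R$ for all $i$ gives $\mathcal Z=\mathbb R^m$, as in (1).

**Definition 2.** Let $w_i(h):=v(he_i)+v(-he_i)$. For $t\in G_i$ with $(0,t)\cap G_i\neq\emptyset$, let $\bar w_i(t)$ be the mean of $w_i$ under the uniform distribution on $(0,t)\cap G_i$. The *row cost* is $\kappa_i:=\beta_i\bar w_i(\beta_i)$, with $\kappa_i:=0$ if $G_i=\beta_i\mathbb Z$.

For $G_i=\mathbb R$, this gives $\kappa_i=\int_{-\beta_i}^{\beta_i}v(te_i)\,dt$. Feasible solutions for the right-hand sides $te_i$ suffice to bound $\kappa_i$ from above.

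**Definition 3.** For a finite signed measure $\nu$ on $\mathbb R^m$, let $\|\nu\|:=|\nu|(\mathbb R^m)$, and let $D_i^h\nu$ be the translate of $\nu$ by $he_i$ minus $\nu$. Define

$$
V_i(\nu):=\sup_{0<h\in G_i}\frac{\|D_i^h\nu\|}{h},\qquad V_i:=V_i(P),\qquad V_{ij}:=\sup_{0<k\in G_j}\frac{V_i(D_j^kP)}{k}\quad(i\ne j),
$$

and, when all $V_i$ are finite,

$$
S:=\sum_{i=1}^m\kappa_iV_i .
$$

**Example 1.** A function $g$ of bounded variation satisfies

$$
\int|g(t+h)-g(t)|\,dt=\int_0^h\sum_{k\in\mathbb Z}|g(t+kh+h)-g(t+kh)|\,dt\le h\,|\Delta|g .
$$

Applying this to the conditional densities of a continuous distribution gives

$$
V_i\le\mathbb E\big[|\Delta|f_i(\cdot\mid\omega_{-i})\big]. \tag{3}
$$

If $G_i=\delta_i\mathbb Z$, the triangle inequality gives $V_i=\|D_i^{\delta_i}P\|/\delta_i$, which is finite for every distribution. For a probability mass function $\pi$, it equals $\delta_i^{-1}\sum_s|\pi(s+\delta_ie_i)-\pi(s)|$. If the components of $\omega$ are independent, then $V_{ij}=V_iV_j$.

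## 3. Simple Integer Recourse Models

In simple integer recourse, $v(s)=\sum_iq_i\lceil s_i\rceil^+$ with all $q_i>0$. The cuts $y_i\ge\lceil\omega_i\rceil-z_i$ are tight on $\mathbb Z^m$. They give

$$
\hat Q(z)=\sum_iq_i\,\mathbb E[(\lceil\omega_i\rceil-z_i)^+],
$$

the piecewise linear interpolant of $Q$ studied by Klein Haneveld et al. (2006). For $m=1$ and a density $f$, its error is at most $q_1|\Delta|f/8$, and a smaller bound holds when $|\Delta|f>4$ (see Romeijnders and van der Laan 2020, Theorem 1). We do not improve on this special case. It serves to show what a general bound can achieve.

**Example 2.** Let each $G_i$ be either $\mathbb R$ or $\delta_i\mathbb Z$ with $1/\delta_i$ an even integer. Because $w_i=q_i$ on $(0,1)$, we have $\kappa_i=q_i$. For a positive integer $L$, let the $\omega_i$ be independent and uniform on $(\frac12-L,\frac12]\cap G_i$, so that $V_i=2/L$. At $z=(\frac12,\dots,\frac12)$ we have $Q(z)=0$ and

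$$
\hat Q(z)=\sum_i\frac{q_i}{2}\,\mathbb P\{\omega_i>0\}=\sum_i\frac{q_i}{4L}=\frac S8 .
$$

**Remark 1.** For discrete distributions, the tender variables must be restricted in some way. If $m=1$ and $\omega$ takes nonnegative integer values, then $Q$ jumps by $q_1$ at $z=0$. Every finite convex function on $\mathbb R$ then has uniform error at least $q_1/2$, however dispersed $\omega$ is.

## 4. Error Bounds for General MISPs

The main result shows that no model and no pseudo-valid cuts overestimate $Q$ by a larger fraction of $S$ than Example 2 does. It also bounds the underestimate.

**Theorem 1.** *Suppose that Assumption 1 holds and that all $V_i$ are finite. Let $\hat Q$ be obtained from cuts that are pseudo-valid on $\mathcal G$, with grid error $\varepsilon$. Then*

$$
-\frac58S-2\varepsilon\ \le\ \hat Q(z)-Q(z)\ \le\ \frac18S\qquad\text{for all }z\in\mathcal Z .
$$

For tight cuts and continuous distributions, Theorem 1 and (3) yield

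$$
\|Q-\hat Q\|_\infty\le\frac58\sum_{i=1}^m\Big(\int_{-\beta_i}^{\beta_i}v(te_i)\,dt\Big)\,\mathbb E\big[|\Delta|f_i(\cdot\mid\omega_{-i})\big],
$$

provided that the expectations are finite. This is the explicit form of (1). The model enters only through the values of $v$ on $m$ line segments, and the cuts enter only through $\beta$. Likewise, Corollary 1 of Romeijnders and van der Laan (2020) holds with $C=\frac18\max_i\kappa_i$.

For tight cuts, the leading constant can be reduced.

**Theorem 2.** *In the setting of Theorem 1, suppose that the cuts are tight and that all $V_{ij}$ are finite. Then*

$$
|Q(z)-\hat Q(z)|\le\frac38S+R\quad\text{for all }z\in\mathcal Z,\qquad R:=\frac1{16}\sum_{i<j}\kappa_i\beta_jV_{ij}.
$$

*If the components of $\omega$ are independent, then $R\le\frac1{16}S\sum_j\beta_jV_j$.*

**Corollary 1.** *Suppose that $Tx\in\mathcal Z$ for all $x\in X$, and let $\hat x$ solve (2) with $Q$ replaced by $\hat Q$. In the setting of Theorem 1,*

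$$
c^\top\hat x+Q(T\hat x)-\eta^*\le\tfrac34S+2\varepsilon .
$$

*In the setting of Theorem 2, this gap is also at most $\frac12S+R$.*

**Remark 2.** If $z_i$ always lies in $\alpha_i+\beta_i\mathbb Z$, we may take $G_i=\beta_i\mathbb Z$. Row $i$ then contributes nothing to $S$. In particular, its right-hand side may be deterministic, which (1) does not allow.

Sections 4.1–4.3 prepare the proofs, which follow in Section 4.4. The lemmas are proved in the appendix.

### 4.1. Increments of Mixed-Integer Value Functions

The sum of two feasible second-stage solutions is feasible for the sum of their right-hand sides. Hence $v$ is subadditive, a classical fact (Blair and Jeroslow 1977), and $v(0)=0$. This has the following consequences.

**Lemma 1.** *For every row $i$:*

*(a) The function $s\mapsto v(s+he_i)-v(s)$ takes values in an interval of length $w_i(h)\geq 0$.*

*(b) Wherever $\bar w_i(t)$ is defined, $w_i(t)\le2\bar w_i(t)$, and $\bar w_i(t)/t$ is nonincreasing in $t$.*

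### 4.2. Bounds Along a Coordinate Line

The next lemma bounds second differences of $Q$. One difference acts on $v$ and the other on the distribution.

**Lemma 2.** *Let $\nu$ be a finite signed measure with $\int\|\omega\|_1\,d|\nu|<\infty$ and $V_i(\nu)<\infty$. Fix $\zeta\in\mathbb R^m$ and put $\phi(u):=\int v(\omega-\zeta-ue_i)\,\nu(d\omega)$.*

*(a) For $u,h\in\mathbb R$ and $0<k\in G_i$,*

$$
|\phi(u+h+k)-\phi(u+h)-\phi(u+k)+\phi(u)|\le\tfrac12\,k\,w_i(h)\,V_i(\nu).
$$

*(b) For $u\in\mathbb R$ and positive $a,b\in G_i$,*

$$
|b\,\phi(u-a)+a\,\phi(u+b)-(a+b)\phi(u)|\le\tfrac12\,ab\,\bar w_i(a+b)\,V_i(\nu).
$$

For the rest of Section 4, fix $z\in\mathcal Z$. Define $a_i\in[0,\beta_i)$ by $z_i-a_i\in\alpha_i+\beta_i\mathbb Z$, and put $b_i:=\beta_i-a_i$. Both numbers lie in $G_i$. For $\zeta\in\mathbb R^m$, write $\phi(u)=Q(\zeta+ue_i)$ and define

$$
\begin{aligned}
I_i(\zeta)&:=\frac{b_i}{\beta_i}\phi(-a_i)+\frac{a_i}{\beta_i}\phi(b_i)-\phi(0),\\
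J_i(\zeta)&:=\frac{a_ib_i}{\beta_i^2}\big[\phi(b_i+\beta_i)-\phi(b_i)-\phi(-a_i)+\phi(-a_i-\beta_i)\big].
\end{aligned}
$$

The first quantity is the error of linear interpolation across a grid cell. The second compares the slopes in the two neighboring cells.

**Lemma 3.** *Suppose that $V_i$ is finite. For all $\zeta\in\mathbb R^m$,*

$$
|I_i(\zeta)|\le\tfrac18\kappa_iV_i,\qquad |J_i(\zeta)|\le\tfrac12\kappa_iV_i,\qquad |J_i(\zeta)-I_i(\zeta)|\le\tfrac38\kappa_iV_i .
$$

*If $j\ne i$, $V_{ij}<\infty$, and $k\in G_j$, then $|I_i(\zeta+ke_j)-I_i(\zeta)|\le\frac18\kappa_i|k|V_{ij}$.*

### 4.3. Random Rounding to the Grid

We construct two random grid points $Z$ and $Z'$, taking the pairs $(Z_i,Z_i')$ independent across rows.

- With probability $b_i/\beta_i$, set $Z_i=z_i-a_i$. Given this outcome, set $Z_i'=Z_i-\beta_i$ with probability $a_i/\beta_i$, and $Z_i'=Z_i$ otherwise.
- With probability $a_i/\beta_i$, set $Z_i=z_i+b_i$. Given this outcome, set $Z_i'=Z_i+\beta_i$ with probability $b_i/\beta_i$, and $Z_i'=Z_i$ otherwise.

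Then

$$
\mathbb E[Z]=z,\qquad \mathbb E[Z'\mid Z]=2Z-z. \tag{4}
$$

The distribution of $Z_i'$ arises from that of $Z_i$ by moving mass $a_ib_i/\beta_i^2$ one grid step outward from each end of the cell. Changing one coordinate at a time and using independence, we obtain

$$
\mathbb E[Q(Z)]-Q(z)=\sum_i\mathbb E[I_i(Z_{<i},z_i,z_{>i})], \tag{5}
$$

$$
\mathbb E[Q(Z')]-\mathbb E[Q(Z)]=\sum_i\mathbb E[J_i(Z'_{<i},z_i,Z_{>i})]. \tag{6}
$$

The distribution of $Z$ is the one in the Edmundson–Madansky inequality (Madansky 1959). Identity (5) is the usual coordinatewise decomposition of the multilinear interpolation error; see, for example, Bonito et al. (2026).

### 4.4. Proofs of the Error Bounds

**Proof of Theorem 1.** By Jensen's inequality, pseudo-validity, (5), and Lemma 3,

$$
\hat Q(z)\le\mathbb E[\hat Q(Z)]\le\mathbb E[Q(Z)]\le Q(z)+\tfrac18S .
$$

For the lower bound, note that $Z$ is the midpoint of $z$ and $2Z-z$. Convexity and (4) give

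$$
2Q(Z)-2\varepsilon\le2\hat Q(Z)\le\hat Q(z)+\hat Q(2Z-z)\le\hat Q(z)+\mathbb E[Q(Z')\mid Z].
$$

Taking expectations and rearranging yields

$$
Q(z)-\hat Q(z)\le2\varepsilon+\big(Q(z)-\mathbb E[Q(Z)]\big)+\big(\mathbb E[Q(Z')]-\mathbb E[Q(Z)]\big).
$$

By (5), (6), and Lemma 3, the right-hand side is at most $2\varepsilon+\frac18S+\frac12S$. $\square$

**Proof of Theorem 2.** By Theorem 1, it suffices to bound $Q(z)-\hat Q(z)$ from above. Choose a subgradient $g(\zeta)$ of $\hat Q$ at every $\zeta\in\mathcal G$. Because $\hat Q=Q$ on $\mathcal G$,

$$
Q(\zeta)-Q(\zeta-\beta_ie_i)\le\beta_i\,g_i(\zeta)\le Q(\zeta+\beta_ie_i)-Q(\zeta).
$$

Put $U^i:=(Z_{<i},z_i,Z_{>i})$ and $\tilde U^i:=(Z_{<i},z_i,z_{>i})$. Apply the left inequality when $Z_i=z_i-a_i$ and the right inequality when $Z_i=z_i+b_i$. This gives

$$
\mathbb E[g_i(Z)(z_i-Z_i)\mid Z_{-i}]\ge-J_i(U^i).
$$

Now take expectations in $\hat Q(z)\ge Q(Z)+g(Z)^\top(z-Z)$ and use (5) to obtain

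$$
Q(z)-\hat Q(z)\le\sum_i\mathbb E[J_i(U^i)-I_i(U^i)]+\sum_i\mathbb E[I_i(U^i)-I_i(\tilde U^i)].
$$

By Lemma 3, the first sum is at most $\frac38S$ and the second is at most $\frac18\sum_{i<j}\kappa_iV_{ij}\,\mathbb E|Z_j-z_j|$. Because $\mathbb E|Z_j-z_j|=2a_jb_j/\beta_j\le\beta_j/2$, the second sum is at most $R$. The last claim follows from $V_{ij}=V_iV_j$. $\square$

**Proof of Corollary 1.** Suppose that $-e^-\le\hat Q-Q\le e^+$ on $\mathcal Z$. For every $x\in X$,

$$
c^\top\hat x+Q(T\hat x)\le c^\top\hat x+\hat Q(T\hat x)+e^-\le c^\top x+\hat Q(Tx)+e^-\le c^\top x+Q(Tx)+e^++e^- .
$$

Insert the bounds of Theorems 1 and 2. $\square$

## 5. Examples of Tight and Worst-Case Cutting Planes

### 5.1. Tight Cutting Planes for General MISPs

For pure integer programs with integer right-hand sides, Eisenbrand and Rothvoss (2025) describe the integer hull by inequalities that are affine in the right-hand side on each coset of a suitable lattice. Ligthart (2026) extends the resulting convexity of the value function on cosets to separable convex objectives. We need continuous variables and real right-hand sides, but only for a fixed cost vector. In that setting, one cut per face of $\Lambda$ suffices.

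Write $\bar q(\lambda):=q-W^\top\lambda$. For each nonempty face $F$ of $\Lambda$, including $\Lambda$ itself, let $\lambda_F$ be the average of its vertices. Given a positive integer $N$, define

$$
\psi_F(s):=\min\{\bar q(\lambda_F)^\top y: y\in Y,\ Wy\in s+N\mathbb Z^m\}.
$$

This is again a mixed-integer value function of the type in Section 2.1, so it is finite and measurable. By construction, the cuts

$$
\bar q(\lambda_F)^\top y\ge\psi_F(\omega-\alpha),\qquad F\text{ a nonempty face of }\Lambda, \tag{7}
$$

are pseudo-valid on $\alpha+N\mathbb Z^m$.

The functions $\psi_F$ are group relaxations in the sense of Gomory (1969). The cuts for vertices of $\Lambda$ correspond to the generalized $\alpha$-approximation of van der Laan and Romeijnders (2021). Cuts with one slope and one intercept per coset also appear in Qu et al. (2026).

Let $\Delta$ and $\Delta^*$ be, respectively, the maximum and the least common multiple of the absolute values of the nonzero $m\times m$ subdeterminants of $W$. Let $K$ be the number of vertices of $\Lambda$, and let $\bar q_{\max}:=\max_{\lambda\in\Lambda}\|\bar q(\lambda)\|_1$.

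**Theorem 3.** *Under Assumption 1, there is a number $N_0$, depending only on $W$ and $q$, such that the cuts (7) are tight on $\alpha+N\mathbb Z^m$ for every $\alpha$ and every positive multiple $N\ge N_0$ of $\Delta^*$. If $q$ is integer, one may take $N_0=nK\Delta^3\bar q_{\max}$.*

**Proof.** Call $l\in\mathbb Z^m$ *flat* for $F$ if $\lambda^\top l$ is constant over $\lambda\in F$. There is a $\gamma>0$ such that

$$
\max_{\lambda\in F}(\lambda-\lambda_F)^\top l\ge\gamma\quad\text{for all }F\text{ and all }l\in\mathbb Z^m\text{ that are not flat for }F. \tag{8}
$$

Indeed, the direction space of $F$ is defined by equations with integer coefficients, so it has an integer basis $u^1,u^2,\dots$. Because $\lambda_F$ lies in the relative interior of $F$, we have $\lambda_F\pm\gamma u^k\in F$ for small $\gamma$. If $l$ is not flat, then $|l^\top u^k|\ge1$ for some $k$.

If $q$ is integer, distinct values of $\lambda^\top l$ at vertices differ by at least $\Delta^{-2}$, by Cramer's rule. Then (8) holds with $\gamma=1/(K\Delta^2)$.

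Put $\rho:=n\Delta$ and $N_0:=\rho\,\bar q_{\max}/\gamma$. Fix $s\in\mathbb R^m$, let $y^*$ attain $v(s)$, and let $\mathcal N:=\{j:y_j^*<\rho\}$.

*Step 1.* We claim that

$$
q^\top d\ge0\quad\text{whenever } d\in\mathbb Z^p\times\mathbb R^{n-p},\ Wd=0,\ d_{\mathcal N}\ge-y^*_{\mathcal N}. \tag{9}
$$

We use the decomposition argument of Cook et al. (1986). By Carathéodory's theorem and Cramer's rule, $d=\sum_k\mu_kg^k$ with at most $n$ terms and $\mu_k\ge0$. Here the $g^k$ are integer vectors in $\ker W$, sign-compatible with $d$, with $\|g^k\|_\infty\le\Delta$. Let $d^0:=d-\sum_k\lfloor\mu_k\rfloor g^k$.

The vector $d^0$, and each $g^k$ with $\mu_k\ge1$, is a mixed-integer vector in $\ker W$. Each lies coordinatewise between $0$ and $d$ and has maximum norm at most $\rho$. Adding any one of them to $y^*$ therefore preserves feasibility, so each has nonnegative cost. This proves (9).

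*Step 2.* The cone $\{d:Wd=0,\ d_{\mathcal N}\ge0\}$ is generated by integer vectors, so $q^\top d\ge0$ on it by (9). By Farkas' lemma, the face

$$
F:=\{\lambda\in\Lambda:\bar q_j(\lambda)=0\text{ for all }j\notin\mathcal N\}
$$

is nonempty. Every $\lambda\in F$ satisfies $\bar q(\lambda)^\top y^*\le\rho\,\bar q_{\max}$.

*Step 3.* Let $y\in Y$ satisfy $Wy=s+Nl$ with $l\in\mathbb Z^m$. We show that $\bar q(\lambda_F)^\top(y-y^*)\ge0$. If $l$ is not flat, take a maximizer $\lambda$ in (8). Then

$$
\bar q(\lambda_F)^\top(y-y^*)=\bar q(\lambda)^\top(y-y^*)+N(\lambda-\lambda_F)^\top l\ge-\rho\,\bar q_{\max}+N\gamma\ge0 .
$$

If $l$ is flat, LP duality gives

$$
\min\{q^\top d:Wd=-l,\ d_{\mathcal N}\ge0\}=\max_{\lambda\in F}(-\lambda^\top l)=-\lambda_F^\top l .
$$

Choose an optimal $d$ supported on linearly independent columns. Then $\bar q(\lambda_F)^\top d=0$, and $Nd$ is integer because $\Delta^*$ divides $N$. The vector $y-y^*+Nd$ satisfies the conditions in (9), so

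$$
0\le q^\top(y-y^*+Nd)=\bar q(\lambda_F)^\top(y-y^*+Nd)=\bar q(\lambda_F)^\top(y-y^*).
$$

*Step 4.* Step 3 shows that $\psi_F(s)=\bar q(\lambda_F)^\top y^*=v(s)-\lambda_F^\top s$. Take $s=\omega-z$ with $z$ on the grid, so that $\psi_F(\omega-\alpha)=\psi_F(s)$. Together with $Wy=s$, the cut for $F$ reads $q^\top y\ge v(s)$. Hence $\hat v(\omega,z)\ge v(\omega-z)$, and pseudo-validity gives equality. $\square$

### 5.2. Worst-Case Cutting Planes

Example 2 shows that the fraction $1/8$ is attained for every $m$. The following propositions, proved in the appendix, deal with underestimates. The first lies within the continuous setting of (1).

**Proposition 1.** *For every $\tau>0$, there are a model with $m=2$ satisfying Assumption 1, cuts that are tight on $\mathbb Z^2$, and a sequence of distributions with independent, continuous uniform components, such that, with $G_1=G_2=\mathbb R$, we have $V_1,V_2\to0$ and*

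$$
\sup_z\{Q(z)-\hat Q(z)\}\ge(\tfrac38-\tau)S>0
$$

*along the sequence. For suitable first stages, some optimal solution of the approximating problem has optimality gap at least $(\frac12-\tau)S$.*

Thus the leading constants $3/8$ in Theorem 2 and $1/2$ in Corollary 1 are exact.

**Proposition 2.** *For all $\tau>0$ and $C_0>0$, there is an instance of Theorem 1, with a discrete distribution, in which some $z\in\mathcal Z$ satisfies*

$$
Q(z)-\hat Q(z)>(\tfrac58-\tau)S+C_0\,\varepsilon .
$$

Thus $5/8$ cannot be lowered in Theorem 1, even if the coefficient of $\varepsilon$ is replaced by a larger absolute constant.

### 5.3. Application to Nurse Scheduling

In the model of Kim and Mehrotra (2015), the rows are time periods, and

$$
v(s)=\min\{q^\top y+r_1^\top u_1+r_2^\top u_2: Wy-u_1+u_2=s,\ y\text{ integer},\ y,u_1,u_2\ge0\}.
$$

The variables $y$ add or cancel shifts, and $u_1$ and $u_2$ are the surplus and shortage of nurses. Romeijnders and van der Laan (2020, Section 5.2) observe that the cuts of Kim and Mehrotra are tight on $\mathbb Z^m$.

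Suppose that surplus is free, as in their case study, and let $c_i$ be the cost of adding a shift that covers period $i$. For $0<h<1$, we have $v(he_i)\le c_i$ and $v(-he_i)\le0$, so $\kappa_i\le c_i$. For independent normal demands with standard deviations $\sigma_i$, we have $V_i\le\sigma_i^{-1}\sqrt{2/\pi}$. Theorem 1 then gives

$$
\|Q-\hat Q\|_\infty\le\frac58\sqrt{\frac2\pi}\sum_i\frac{c_i}{\sigma_i}\le\frac12\sum_i\frac{c_i}{\sigma_i}.
$$

The bound per period depends neither on the horizon nor on the shortage penalty.

Demand may also be discrete. Let $\omega_i=\xi_i/N_i$, where the $\xi_i$ are independent unimodal patient counts with finite means, and the integer $N_i$ is the number of patients per nurse. Take $G_i=N_i^{-1}\mathbb Z$, so that $V_i=2N_i\max_k\mathbb P\{\xi_i=k\}$. The error at staffing levels $z_i\in G_i$ is then at most $\frac54\sum_ic_iN_i\max_k\mathbb P\{\xi_i=k\}$.

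## 6. Discussion

Under Assumption 1, the error of a pseudo-valid cutting plane approximation is controlled by its error on the grid and by one explicit term per row. The bound covers densities of bounded variation and, for tender variables on a lattice, arbitrary distributions. The fractions $1/8$ and $5/8$ are optimal in that generality. For tight cuts and independent components, $3/8$ is the exact asymptotic constant.

Two limitations remain. First, for tight cuts and unrestricted distributions, we only know that the best constant multiplying $S$ lies between $3/8$ and $5/8$. It is open whether the term $R$ in Theorem 2 can be dropped.

Second, Theorem 3 is an existence result and not an efficient algorithm. The number of faces and the grid spacing may be exponentially large, evaluating $\psi_F$ requires solving a mixed-integer program, and $\kappa_i$ generally grows quadratically with $\beta_i$. The bounds are therefore most useful for models with strong cuts on a fine grid, and identifying more such models is a natural next step.

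## Appendix

**Proof of Lemma 1.** Subadditivity gives $-v(-he_i)\le v(s+he_i)-v(s)\le v(he_i)$, which proves (a).

For (b), the function $w_i$ is subadditive, so $w_i(t)\le w_i(h)+w_i(t-h)$. Averaging over $h\in(0,t)\cap G_i$ gives $w_i(t)\le2\bar w_i(t)$.

If $G_i=\mathbb R$, then $H(t):=\int_0^tw_i(h)\,dh$ is locally Lipschitz and satisfies $H'(t)\le2H(t)/t$ almost everywhere. Hence $\bar w_i(t)/t=H(t)/t^2$ is nonincreasing.

If $G_i=\delta\mathbb Z$, put $H_k:=\sum_{j=1}^{k-1}w_i(j\delta)$ for $k\ge2$. Then $H_{k+1}=H_k+w_i(k\delta)\le\frac{k+1}{k-1}H_k$. Hence $\bar w_i(k\delta)/k=H_k/(k(k-1))$ is nonincreasing. $\square$

**Proof of Lemma 2.** (a) The expression inside the absolute value equals $\int g\,d(D_i^{-k}\nu)$, where

$$
g(\omega):=v(\omega-\zeta-(u+h)e_i)-v(\omega-\zeta-ue_i).
$$

The measure $D_i^{-k}\nu$ has total mass zero and norm at most $kV_i(\nu)$. By Lemma 1(a), $g$ differs from a constant by at most $w_i(h)/2$. This proves the bound.

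(b) We first construct random variables $A$ and $B$ such that

- $A$ is uniform on $(0,a]\cap G_i$,
- $B$ is uniform on $[0,b)\cap G_i$, and
- $A+B$ is uniform on $(0,a+b)\cap G_i$.

If $G_i=\mathbb R$, take $(A,B)=(aU,bU)$ with $U$ uniform on $(0,1)$.

Otherwise, measure $a$ and $b$ in units of $\delta_i$, so that they are integers. Choose uniformly a path from $(1,0)$ to $(a,b-1)$ with unit steps to the right and upward, and let $(A,B)$ be a uniformly chosen vertex of this path. Along every path, the coordinate sum takes each value $1,\dots,a+b-1$ once, so $A+B$ is uniform. The numbers of upward steps at abscissas $1,\dots,a$ form a uniformly random composition of $b-1$ into $a$ nonnegative parts. These numbers have equal expectations, so $A$ is uniform. The same argument applies to $B$.

For $0<k\in G_i$, put $d_k(t):=(\phi(t+k)-\phi(t))/k$. Part (a), applied at $u-A$ with $h=A+B$, gives

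$$
\big|\mathbb E[d_k(u+B)]-\mathbb E[d_k(u-A)]\big|\le\tfrac12\bar w_i(a+b)V_i(\nu). \tag{10}
$$

If $G_i=\delta_i\mathbb Z$ and $k=\delta_i$, the two expectations telescope to

$$
\frac{\phi(u+b)-\phi(u)}{b}\qquad\text{and}\qquad\frac{\phi(u)-\phi(u-a)}{a}.
$$

If $G_i=\mathbb R$, then $\phi$ is Lipschitz, because $v_{LP}$ is Lipschitz, $v-v_{LP}$ is bounded, and $V_i(\nu)<\infty$. The expectations therefore converge to the same two quotients as $k\downarrow0$. In both cases, multiplying (10) by $ab$ completes the proof. $\square$

**Proof of Lemma 3.** If $a_i=0$, then $I_i=J_i=0$. Otherwise, drop the index $i$, and recall that $ab\le\beta^2/4$ and $\kappa=\beta\bar w(\beta)$. Lemma 2(b) gives

$$
|I|\le\frac{ab}{2\beta}\,\bar w(\beta)V\le\frac18\kappa V .
$$

The same estimate with $\nu=D_j^{-k}P$, for which $V_i(\nu)\le|k|V_{ij}$, proves the last claim of the lemma.

Next, apply Lemma 2(a) with $u=-a-\beta$, $h=\beta$, and $k=2\beta$. Together with Lemma 1(b), this gives

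$$
|J|\le\tfrac14\beta\,w(\beta)V\le\tfrac12\kappa V .
$$

Finally,

$$
\beta^2(J-I)=b\big[a\phi(-a-\beta)+\beta\phi(0)-(\beta+a)\phi(-a)\big]+a\big[\beta\phi(0)+b\phi(b+\beta)-(\beta+b)\phi(b)\big].
$$

Lemma 2(b) applies to the brackets with $u=-a$ and $u=b$, respectively. Hence

$$
\beta^2|J-I|\le\tfrac12ab\beta\,[\bar w(\beta+a)+\bar w(\beta+b)]\,V .
$$

Because $\bar w(t)/t$ is nonincreasing and $a+b=\beta$, the last bracket is at most $3\bar w(\beta)$. Thus $|J-I|\le\frac38\kappa V$. $\square$

The remaining two proofs use cuts of the form $q^\top y\ge\ell(\omega,z)$ with $\ell$ affine in $z$. In both models, the LP-relaxation has a recession direction of positive cost. Therefore $\hat v$ is the maximum of $v_{LP}$ and the functions $\ell$.

**Proof of Proposition 1.** *The model.* For a positive integer $L$, define

$$
\Phi(s,r):=\sum_{j=1}^{L^2}\max\{s,\,jr/L\},\qquad s\in\mathbb R,\ r\ge0 .
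$$

Take continuous variables with columns $(-1,0),(1,L),(2,L),\dots,(L^2,L),(1,0)$, and let the cost of each be the value of $\Phi$ at its column. Add two integer variables with columns $(0,\pm1)$ and cost zero. Recourse is complete, and $0\in\Lambda$.

The function $\Phi$ is sublinear, and it is linear on the cone spanned by any two consecutive continuous columns. Hence the cheapest way to produce $(s,r)$ from these columns costs $\Phi(s,r)$. Because $\Phi$ is nondecreasing in $r$,

$$
v(s_1,s_2)=\Phi(s_1,\,s_2-\lfloor s_2\rfloor),\qquad v_{LP}(s_1,s_2)=L^2s_1^+ .
$$

With $\beta=(1,1)$, we get $\kappa_1=L^2/2$, and $\kappa_2$ depends only on $L$.

*The cuts.* Given $\omega$, let $r:=\omega_2-\lfloor\omega_2\rfloor$ and $u(t):=\Phi(\omega_1-t,r)$. For each odd integer $k$, let $\ell_k$ be the affine function that agrees with $u$ at $k$ and $k+1$. Add the cuts $q^\top y\ge\ell_k(z_1)$. The kinks of $u$ lie in an interval of length at most $L$, so only boundedly many of these cuts are distinct.

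By convexity, $\max_k\ell_k=u$ on $\mathbb Z$, so the cuts are pseudo-valid and tight on $\mathbb Z^2$. The two outermost functions $\ell_k$ are $L^2(\omega_1-t)$ and a nonnegative constant. Hence $\hat v(\omega,z)=\max_k\ell_k(z_1)$.

Let $z^1:=(\frac12,0)$ and $z^2:=(\frac32,0)$. The maximum is attained by $\ell_{-1}$ or $\ell_1$ at $z^1$, and by $\ell_1$ at $z^2$. With $\Theta:=u(2)-3u(1)+3u(0)-u(-1)$, this gives

$$
\hat v(\omega,z^1)=\tfrac34[u(0)+u(1)]-\tfrac14[u(-1)+u(2)]+\tfrac14|\Theta|,\qquad \hat v(\omega,z^2)=\tfrac12[u(1)+u(2)].
$$

*The distribution.* For an integer $\sigma\ge L+2$, let $\omega$ be uniform on $[-\sigma,\sigma]\times[0,\sigma^2]$. Then $V_1=1/\sigma$ and $V_2=2/\sigma^2$, and $r$ is uniform on $[0,1)$. On $[-1,2]$, the function $t\mapsto Q(t,0)=\mathbb E[u(t)]$ is quadratic with second derivative $S_1:=L^2/(2\sigma)=\kappa_1V_1$. Therefore

$$
Q(z^1)-\hat Q(z^1)=\tfrac38S_1-\tfrac14\mathbb E|\Theta|,\qquad \hat Q(z^2)-Q(z^2)=\tfrac18S_1. \tag{11}
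$$

*The remainder.* Write $\Theta=\sum_{j=1}^{L^2}\chi(\omega_1-jh)$, where $h:=r/L$ and

$$
\chi(s):=(s-2)^+-3(s-1)^++3s^+-(s+1)^+ .
$$

The function $\chi$ vanishes outside $[-1,2]$ and linearly interpolates the values $0,-1,1,0$ at $-1,0,1,2$. It has total variation $4$ and $L^1$-norm $3/2$. Its primitive $\Xi(s):=\int_{-\infty}^s\chi$ has $L^1$-norm $1$.

For $r>0$, replace $\chi(\cdot-jh)$ by the average of $\chi(\cdot-t)$ over $t\in[(j-1)h,jh]$. This changes each term by at most $4h$ in $L^1$, and the averages sum to $h^{-1}[\Xi-\Xi(\cdot-L^2h)]$. Thus

$$
\Big\|\sum_j\chi(\cdot-jh)\Big\|_1\le\min\Big\{\frac32L^2,\ \frac2h+4L^2h\Big\}\le L^2\min\Big\{\frac32,\frac6{Lr}\Big\}.
$$

It follows that $\mathbb E|\Theta|\le\theta_LS_1$, where $\theta_L:=\int_0^1\min\{\frac32,\frac6{Lr}\}\,dr$ tends to zero as $L\to\infty$.

Fix $L$ with $\theta_L\le\tau$ and let $\sigma\to\infty$. Then $S/S_1\to1$, so (11) proves the first claim for all large $\sigma$.

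For the second claim, let the first stage choose between $z^1$ and $z^2$, with costs that make both optimal in the approximating problem. By (11), the choice $z^1$ has optimality gap at least $(\frac12-\frac14\theta_L)S_1$. $\square$

**Proof of Proposition 2.** *The distribution.* Fix positive integers $L$ and $k$, and let $\sigma:=L+3$ and $m:=k+1$. Let $\omega_1,\dots,\omega_k$ be independent and uniform on $\{-\sigma,\dots,\sigma\}$, and let $\omega_m=1$. Take

$$
\alpha=(1,\dots,1,0),\qquad\beta=(2,\dots,2),\qquad G_1=\dots=G_k=\mathbb Z,\qquad G_m=2\mathbb Z .
$$

Then $0\in\mathcal Z$, and $V_i=V:=2/(2\sigma+1)$ for $i\le k$.

Let $g(t):=(t^2+L^2)/(2L)$ for $|t|\le L$, and $g(t):=|t|$ otherwise. This function is even, convex, and 1-Lipschitz, and $g(t)\ge|t|$. The function $\mu(t):=\mathbb E[g(\omega_1-t)]$ is even and convex. For integers $|t|\le3$, its second difference telescopes to $V$, so $\mu(t)=\mu(0)+Vt^2/2$ there.

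*The model.* For $s\in\mathbb R^k$, put

$$
\Sigma(s):=\sum_{i=1}^kg(s_i),\qquad\theta:=k\mu(1),\qquad u(s):=\max\{\Sigma(s),\,2\theta-\Sigma(s)\}.
$$

The function $u$ is 1-Lipschitz for $\|\cdot\|_1$, and $u(s)\ge\|s\|_1$. Let $\mathcal B:=\{-M,\dots,M\}^k$ for an integer $M\ge\max\{L,\theta\}$. For $s\in\mathbb Z^k$,

$$
u(s)=\min_{\xi\in\mathcal B}\{u(\xi)+\|s-\xi\|_1\}, \tag{12}
$$

with the minimum attained at the point of $\mathcal B$ nearest to $s$. The second stage has

- continuous variables with columns $(\pm e_i,0)$ and cost $1$, for $i\le k$;
- a continuous variable with column $(0,1)$ and cost $u(0)$;
- integer variables with columns $(0,\pm2)$ and cost $0$;
- integer variables with columns $(\xi,1)$ and cost $u(\xi)$, for $\xi\in\mathcal B$.

Assumption 1 holds. Every column costs at least the 1-norm of its first $k$ entries. Hence $v_{LP}(s,s')=\|s\|_1$ and $v(\pm e_i,0)=1$, so that $\kappa_i=4$ for $i\le k$ and $S=4kV$.

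If $s'$ is an odd integer, every feasible solution for $(s,s')$ uses at least one unit of some column $(\xi,1)$, and so costs at least $u(\xi)+\|s-\xi\|_1$. By (12), $v(s,s')=u(s)$ for $s\in\mathbb Z^k$ and odd $s'$.

*The cuts.* Let $\hat g(\omega_i,\cdot)$ be the maximum, over $j\in\mathbb Z$, of the affine functions that agree with $t\mapsto g(\omega_i-t)$ at $4j+1$ and $4j+3$. It has finitely many pieces, equals $g(\omega_i-t)$ at odd $t$, and is at least $|\omega_i-t|$ everywhere.

Impose $q^\top y\ge\sum_{i\le k}\hat g(\omega_i,z_i)$, which is a finite system of affine cuts. These cuts are pseudo-valid because $\Sigma\le u$, and $\hat v(\omega,z)=\sum_{i\le k}\hat g(\omega_i,z_i)$.

*The grid error.* For $z\in\mathcal G$, the random variable $\Sigma_z:=\sum_{i\le k}g(\omega_i-z_i)$ has mean at least $\theta$ and variance at most $k\sigma^2$. Hence

$$
Q(z)-\hat Q(z)=2\,\mathbb E[(\theta-\Sigma_z)^+]\le\mathbb E\big|\Sigma_z-\mathbb E[\Sigma_z]\big|\le\sigma\sqrt k ,
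$$

and so $\varepsilon\le\sigma\sqrt k$.

*The error at $z=0$.* We have $Q(0)\ge2\theta-k\mu(0)=k(\mu(0)+V)$. Moreover, $\hat g(\omega_i,0)$ is the larger of the two numbers $\frac32g(\omega_i\pm1)-\frac12g(\omega_i\pm3)$, each of which has mean $\mu(0)-\frac32V$.

These two numbers differ by half a third difference of $g$ with step $2$. Second differences of $g$ with step $2$ lie in $[0,4/L]$, so the numbers differ by at most $2/L$. They coincide unless $(\omega_i-3,\omega_i+3)$ contains $L$ or $-L$, an event of probability at most $10/(2\sigma+1)=5V$. Therefore $\hat Q(0)\le k(\mu(0)-\frac32V+5V/L)$, and

$$
Q(0)-\hat Q(0)\ge kV\Big(\frac52-\frac5L\Big)=\Big(\frac58-\frac5{4L}\Big)S .
$$

Choose $L$ with $5/(4L)<\tau$. Because $\varepsilon/S\to0$ as $k\to\infty$, the claim holds for large $k$. $\square$
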